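\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Price}{Price}

\title{The Price of Privacy in Sequential Learning:\\ Binary Search Is the Worst Case}
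\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many extra queries a learner needs in order to hide a secret from an adversary who sees what she asks but not what she is told. The answer is known for threshold search and its close relatives. How large can it be in an arbitrary Bayesian learning problem, with any prior, any kind of query and any noise?

We show that every adaptive strategy can be simulated with $k$ times as many queries, and no change in its output distribution, so that the queries are exactly independent of a given $k$-valued secret. The learner need not know the secret herself. A factor of $L$ keeps the adversary's guessing probability at most $1/L$, if it starts there. Both factors are optimal. We then determine, up to universal constants, the worst-case price of hiding an arbitrary family of statistics to within $\eta$: it is the least $r$ for which the $r$th Kolmogorov width of the family is at most $\eta\sqrt r$. In each case, ordinary bisection attains the lower bound.

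The proof maintains a few weighted decoy runs and recombines them by a martingale, in such a way that the leakage does not grow with the number of queries.

\smallskip\noindent
\emph{Keywords}: private sequential learning, query complexity, perfect privacy, Kolmogorov width, dependent rounding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can every learning procedure be carried out in private, and what is the most that this can cost? A learner who chooses her queries adaptively shows, through the queries alone, what she has found so far. \citet{xu2019} measured the cost of preventing this in threshold search. To locate a uniform point of $[0,1)$, while holding an eavesdropper's chance of a good coarse guess to $1/L$, takes $L$ times as many queries as bisection, to first order.

The matching strategy is the Replicated Bisection of \citet{txx2018}. It finds out which of $L$ sub-intervals holds the target, and then runs $L$ translated copies of one search. It relies on two special features of the problem: the secret can be learned at the outset with a few non-adaptive queries, and a symmetry carries one value of the secret to another. Most learning problems have neither feature. \citet{xu2019} asked for private strategies under noise and in richer models of learning and optimization. He also asked for a general account of the cost of privacy, and proposed that it is driven by \emph{action-information proximity}: the need to query near the target in order to learn about it.

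We give such an account for the worst case. One construction makes every learning procedure private, at a multiplicative cost that depends only on what is to be hidden. We identify this cost exactly for perfect privacy, and up to universal constants for approximate privacy. The matching lower bounds come from threshold search and use only its action-information proximity. Thus no amount of noise, dimension or adaptivity makes the factor substantially larger than it already is for bisection.

\subsection{The Model: Private Simulation}

All spaces are standard Borel and all maps are measurable.

\begin{definition}[Learning Problem]
A \emph{learning problem} consists of a random \emph{state} $\Theta$ with a known prior, a query space, a response space, a known Markov kernel $P$, and a \emph{secret} $S$, which is a function of $\Theta$ with values in a space $\calS$. Given $\Theta$ and everything that has happened before, the response to a query $q$ has law $P(\cdot\mid q,\Theta)$. We write $\pi$ for the law of $S$.
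\end{definition}

The state may be a point, a classifier, a convex function or a data distribution. A secret that is merely correlated with it is covered by enlarging the state. By \emph{threshold search} we mean a problem whose state contains a uniform target $X^*\in[0,1)$, and in which the response to $q\in[0,1)$ is $\ind(X^*\le q)$.

\begin{definition}[Strategy and Simulation]
A \emph{strategy} $\phi$ with $n$ queries draws an independent seed $Y$ and, for $t=1,\dots,n$, submits the query $\phi_t(Y,R_1,\dots,R_{t-1})$ and receives the response $R_t$. Its \emph{run} is $H=(Y,R_1,\dots,R_n)$. A \emph{simulation of $\phi$ with overhead $k$} is a strategy that submits at most $kn$ queries and produces an output $H'$ such that $(\Theta,H')$ has the same law as $(\Theta,H)$.
\end{definition}

A simulation inherits every accuracy guarantee of $\phi$, so we need not specify what the learner wants to learn. The \emph{adversary} knows the problem and the simulation. She observes the ordered sequence $Q$ of all its queries, but neither its seed nor the responses. Her goals are described by a nonempty family $\calF$ of bounded functions on $\calS$, which we call \emph{statistics}.

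\begin{definition}[$(\calF,\eta)$-Privacy]
\label{def:private}
Fix $\eta>0$. A simulation is \emph{$(\calF,\eta)$-private} if
\[
\Var\big(\E[f(S)\mid Q]\big)\le\eta^2\qquad\text{for all } f\in\calF .
\]
\end{definition}

The left side is the amount by which eavesdropping lowers the least mean squared error in estimating $f(S)$. If $f$ is an indicator, the condition implies that eavesdropping raises the chance of guessing $f(S)$ by at most $\eta$. Our main quantity is the following.

\begin{definition}[Price of Privacy]
$\Price(\calF,\eta)$ is the least $k\in\N$ such that every strategy, in every learning problem with a secret in $\calS$, has an $(\calF,\eta)$-private simulation with overhead $k$.
\end{definition}

\subsection{Notation and Convention}

We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. The minimum of an empty set is $\infty$. The symbol $\preceq$ denotes the semidefinite order, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. We write $\dist_\nu(f,V)$ for the distance from $f$ to a subspace $V$ of $L^2(\nu)$.

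Given statistics $f_1,\dots,f_M$ and a probability measure $\nu$ on $\calS$, let $\Sigma_\nu$ be the matrix with entries $\int f_if_j\,d\nu$. For a probability vector $p$, put $\Gamma=\mathrm{diag}(p)$. The Eckart--Young theorem gives
\begin{equation}
\min_{\dim V\le r}\ \sum_{j=1}^M p_j\dist_\nu(f_j,V)^2=\sum_{j>r}\lambda_j\big(\Gamma^{1/2}\Sigma_\nu\Gamma^{1/2}\big).
\label{eq:tail}
\end{equation}

\section{Main Results}

The first theorem concerns guarantees that hold exactly.

\begin{theorem}[Exact Privacy]
\label{thm:exact}
Fix a law $\pi$ on $\calS$, and a subspace $V\subset L^1(\pi)$ of dimension $k$ that contains the constants. Parts 1 and 2 hold for every strategy in every learning problem whose secret has law $\pi$.
\begin{enumerate}
\item There is a simulation with overhead $k$ such that
\begin{equation}
\E[v(S)\mid Q]=\E\, v(S)\quad\text{almost surely, for all } v\in V.
\label{eq:exact}
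\end{equation}
In particular, if $S$ takes $k$ values, then overhead $k$ suffices to make $Q$ independent of $S$.
\item Fix $L\in\N$. If $S$ takes finitely many values, each with probability at most $1/L$, then there is a simulation with overhead $L$ such that
\[
\max_s\ \pb(S=s\mid Q)\le 1/L\quad\text{almost surely.}
\]
\item For every real $c<k$, there is a threshold search problem with a secret of law $\pi$ in which, for all large $n$, no simulation of $n$-step bisection with overhead $c$ satisfies Eq.~\eqref{eq:exact}.
\end{enumerate}
\end{theorem}

Part 2 is the discrete privacy criterion of \citet{xu2019}, whose lower bound shows that the factor $L$ cannot be reduced. His continuous criterion, \emph{$(\delta,L)$-privacy}, requires that no estimator based on $Q$ lie within $\delta/2$ of the target, in the maximum norm, with probability greater than $1/L$.

\begin{corollary}
\label{cor:deltaL}
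Consider any learning problem whose state contains a bounded target $X^*\in\R^d$, with first coordinate $X^*(1)$. Every strategy has a $(\delta,L)$-private simulation
\begin{enumerate}
\item with overhead $2L$, if $X^*(1)$ lies in each interval of length $\delta$ with probability at most $1/(2L)$;
\item with overhead $L+1$, if the law of $X^*(1)$ has no atoms and $\delta$ is small enough in terms of this law and $L$.
\end{enumerate}
\end{corollary}

Most natural families of statistics span an infinite-dimensional space. By Part 3 of Theorem~\ref{thm:exact}, no fixed overhead can always hide such a family exactly. The price of hiding it approximately is governed by the \emph{Kolmogorov widths}
\[
d_r(\calF)=\sup_{\pi}\ \inf_{\dim V\le r}\ \sup_{f\in\calF}\ \dist_\pi(f,V),
\]
where $\pi$ ranges over the probability measures on $\calS$. Define
\[
D(\calF,\eta)=\min\big\{r\in\N:\ d_r(\calF)\le\eta\sqrt r\,\big\}.
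\]

\begin{theorem}[The Price of Privacy]
\label{thm:price}
For every family of statistics $\calF$ and every $\eta>0$, the following is true.
\begin{enumerate}
\item Upper bound: $\Price(\calF,\eta)\le 5\,D(\calF,\eta)$.
\item Lower bound: $\Price(\calF,\eta)\ge D(\calF,\eta)/16$. This holds even if only bisection in threshold search problems has to be simulated.
\end{enumerate}
\end{theorem}

The table gives some instances as $\eta\to0$, with $d$ and $v$ fixed.\footnote{The upper bounds on the widths follow from the packing bound of \citet{haussler1995} in the first two rows, and from piecewise constant approximation in the third. The lower bounds are classical \citep{pinkus1985}. They follow from Eq.~\eqref{eq:tail} with $\nu$ uniform, by using a fine grid of thresholds in the first row and all signed sums of $2r$ disjoint congruent bumps in the last two.}
\begin{center}
\renewcommand{\arraystretch}{1.25}
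\begin{tabular}{lll}
\hline
Statistics $\calF$ & $d_r(\calF)$ & $\Price(\calF,\eta)$\\
\hline
Indicators of half-lines in $\R$ & $\asymp r^{-1/2}$ & $\asymp\eta^{-1}$\\
Indicators of a class of VC dimension $v$ & $O(r^{-1/(2v)})$ & $O(\eta^{-2v/(v+1)})$\\
$1$-Lipschitz functions on $[0,1]^d$ & $\asymp r^{-1/d}$ & $\asymp\eta^{-2d/(d+2)}$\\
All functions from $[0,1]$ to $[-1,1]$ & $\asymp 1$ & $\asymp\eta^{-2}$\\
\hline
\end{tabular}
\end{center}

\begin{remark}[Scope]
The price is a worst case over learning problems, and in Theorem~\ref{thm:price} also over priors. A particular problem can be cheaper, because one query may serve several decoys at once. We count queries only. The simulations use the posterior means of the relevant statistics, and these may be hard to compute.
\end{remark}

\section{Motivating Applications}

{\bf Example 1: Noisy search.} Suppose that each response in threshold search is flipped with a fixed probability below $1/2$, and let $C$ be the capacity of this channel. \citet{xu2019} asked whether probabilistic bisection \citep{horstein1963,bz1974} can be replicated in a provably private way. Theorem~\ref{thm:exact} does this for every search strategy and leaves its error probability unchanged. Start from a strategy that reaches accuracy $\veps$ with vanishing error probability in $(1+o(1))\log(1/\veps)/C$ queries. Then $(1+o(1))L\log(1/\veps)/C$ queries reach the same accuracy and are independent of which of $L$ equal sub-intervals holds the target.

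\medskip\noindent
{\bf Example 2: Optimization in many dimensions.} Let $\Theta$ be a random convex function on $[0,1]^d$ with minimizer $X^*$, and let the responses be exact or stochastic gradients. \citet{xxy2021} give private strategies in one dimension, under a Dirichlet process prior, and leave non-separable functions open. Corollary~\ref{cor:deltaL} supplies an upper bound. For any prior satisfying its first condition, any optimization method becomes $(\delta,L)$-private at $2L$ times its cost. The factor does not depend on dimension, smoothness or conditioning.

\medskip\noindent
{\bf Example 3: A diagnosis that is not yet known.} A physician orders up to $n$ tests adaptively, and an insurer sees which tests are ordered. The secret is whether the patient has a certain disease, and the physician may learn this only from the last test. Still, $2n$ tests suffice to reach the same diagnosis while the list of tests is independent of the disease. In the same way, under any input distribution, a decision tree of depth $n$ with a binary output has a randomized equivalent of depth $2n$ whose access pattern is independent of its output.

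\section{Related Literature}

Private sequential learning was introduced by \citet{txx2018}, and \citet{xu2019} found its first-order Bayesian query complexity. \citet{xxy2019} sharpened the bounds to within an additive $O(L)$. They treated noisy responses up to factors that depend on the noise level, and showed that coordinate-wise search in $d$ dimensions has overhead about $L^{1/d}$. \citet{xxy2021} study convex optimization, and \citet{sunzhou2026} study noisy twenty questions. These works design a strategy for one model at a time. Within their models they give finer information than ours, such as lower-order terms. We know of no earlier result that gives perfect privacy, or the optimal overhead, for arbitrary adaptive strategies.

Our work also draws on three other lines of research.

1. \emph{Hiding known data.} \citet{samy2020} download extra messages to hide a latent attribute of a single request. \citet{rassouli2021} describe perfectly private disclosure through the extreme points of a polytope of posteriors. In both settings the decision is made once, by someone who already holds the data. Our learner must commit to each query before she knows where her run will lead.

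2. \emph{Splitting and recombination.} We steer the adversary's belief with the splitting lemma of \citet{aumann1995}. \citet{litterer2012} use Carath\'eodory's theorem repeatedly to keep a branching particle system small, and a martingale form of that reduction underlies the cube method of \citet{deville2004}. Rates of the form $d_r/\sqrt r$ are familiar from randomized quadrature \citep{novak1988,hayakawa2022}.

3. \emph{Rounding and matrix approximation.} \citet{bansalgarg2017} and \citet{bansal2019} developed sub-isotropic rounding, which preserves linear constraints while behaving like independent rounding in all other directions. Lemma~\ref{lem:direction} is a block version of their existence theorem. Our lower bound uses the restricted invertibility theorem of \citet{ss2012}. Lemma~\ref{lem:uniform} adapts the maximal-volume idea of \citet{goreinov2001} and \citet{osinsky2018}.

\section{Proof Overview}

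The obvious way to hide a run is to draw $k-1$ independent states from the prior, imagine a run on each, and submit the queries of all $k$ runs in a shuffled order. If each run's queries disclose its secret, then the adversary's posterior is the empirical distribution of $k$ independent samples, and $\Var(\E[f(S)\mid Q])=\Var(f(S))/k$. Even a single fair bit then needs overhead of order $\eta^{-2}$, and is never hidden exactly. The decoys should offset the real run, but the learner does not yet know what there is to offset.

We let the adversary's posterior do the offsetting. Suppose that the secret is a fair bit, and that the adversary knows the real run to be one of two weighted candidates. The conditional probabilities of $S=1$ at the two candidates average to $1/2$. The learner submits the next query of both. With binary responses there are now four candidates, and the average is still $1/2$. This distribution is a mixture of distributions on at most two candidates, each with average $1/2$. The learner knows which candidate is real, so she can draw a component of the mixture from its conditional law and announce it. The real run survives, two candidates remain, and the adversary has learned nothing about $S$.

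The proofs consist of the following steps.

1. \emph{Decoy simulations} (Section~\ref{sec:decoy}). Any martingale that thins the candidates down to $k$ can be implemented with overhead $k$. Parts 1 and 2 of Theorem~\ref{thm:exact} follow by linear algebra (Section~\ref{sec:exactproof}).

2. \emph{Balanced recombination} (Section~\ref{sec:balanced}). Each recombination leaks a little about the statistics outside $V$, and over a long run these leaks could add up. We divide the candidates into groups of fixed weight, and move the groups almost independently. A single supermartingale then bounds the total leakage, however long the run.

3. \emph{From proximity to widths} (Section~\ref{sec:lower}). In threshold search with overhead $k$, the adversary can confine the target to $k$ sub-intervals. If the widths are large, there are $2k$ values of the secret such that every distribution on $k$ of them is far from uniform, as seen by $\calF$.

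\section{The Upper Bounds}

\subsection{Decoy Simulations}
\label{sec:decoy}

Fix a strategy $\phi$ with $n$ queries, and integers $1\le g\le k$. The learner draws the seed $Y$ of $\phi$, a \emph{group label} $G$ uniform on $\{1,\dots,g\}$, and a countable supply $U$ of uniform variables, all independently. She will obtain \emph{real responses} $R_1,\dots,R_n$. We identify the response space with a Borel set of binary sequences, and let her read each real response one bit at a time. If the response space is finite, finitely many bits suffice.

Her \emph{position} $Z$ consists of $G$, $Y$ and the bits read so far. She also keeps a \emph{record} $\calP$, which initially contains only $Y$. We will prove privacy against an adversary who sees the whole record. The record determines a probability vector $w$ on a finite set $A$ of positions, called the \emph{candidates}. Positions of weight zero are always removed from $A$, and $A_i$ denotes the set of candidates with label $i$. Initially $w$ is uniform on the $g$ positions $(i,Y)$. Round $t=1,\dots,n$ has two phases.

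\begin{enumerate}
\item \emph{Query.} For each candidate, in a fixed order, the learner submits the query that $\phi$ would ask at that position. She keeps as $R_t$ the response that belongs to her own position, and discards the others.
\item \emph{Read and recombine.} She reads the bits of $R_t$ in turn. When she reads a bit, each candidate $z$ is replaced by its two extensions, with weights $w(z)\,\pb(\text{next bit}=b\mid Z=z)$ for $b=0,1$. Before reading another bit, she performs recombination steps until $|A|\le k$.
\end{enumerate}

In a \emph{recombination step}, the record determines a finite convex combination $w=\sum_j p_jw^j$ of probability vectors on $A$. Using a fresh variable from $U$, the learner draws $j$ with probability
\begin{equation}
p_j\,w^j(Z)/w(Z).
\label{eq:split}
\end{equation}
She appends $j$ to the record and replaces $w$ by $w^j$. After all bits of $R_t$ have been read, $w$ is set to the conditional law of $Z$ given the record.\footnote{The order in Phase 1 is any Borel linear order. Each choice in the recombination rules below is a solution of a finite system of polynomial inequalities, whose coefficients depend measurably on the record. It can therefore be made measurably.}

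For an integrable $f$, let $m_f(z)=\E[f(S)\mid Z=z]$, computed for a run of $\phi$ at the current stage. We regard $m_f$ as a vector in $\R^A$.

\begin{lemma}[Decoy Simulation]
\label{lem:decoy}
Suppose that, after each bit, recombination stops almost surely. Then the procedure is a simulation of $\phi$ with overhead $k$, and $Q$ is a function of the final record. At all times $w$ is the conditional law of $Z$ given $\calP$, and
\begin{equation}
\E\big[f(S)\,\ind(G=i)\mid\calP\big]=\sum_{z\in A_i}w(z)\,m_f(z)
\label{eq:posterior}
\end{equation}
for every integrable $f$ and every $i$. In a recombination step, the conditional law of $j$ given the preceding record is $(p_j)$.
\end{lemma}

\begin{proof}
First let $H=(Y,R_1,\dots,R_n)$ be an actual run of $\phi$, with $(\Theta,H)$ independent of $(G,U)$, and apply Phase 2 to its responses. The current position determines all earlier ones, so the record is always a function of $(Z,U)$. Hence the record is conditionally independent of $(\Theta,H)$ given $Z$.

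It follows that the update made on reading a bit gives the conditional law of the new position. In a recombination step, the pair $(Z,j)$ has conditional law $p_jw^j(z)$, by Eq.~\eqref{eq:split}. So $j$ has law $(p_j)$, and $Z$ has law $w^j$ given $j$. This proves the claims about $w$ and $j$. Conditional independence also gives $\E[f(S)\mid\calP,Z]=m_f(Z)$, which implies Eq.~\eqref{eq:posterior}.

Consider the end of a round. For every $b$, the position after $b$ bits lies almost surely in a set of at most $k$ points determined by the record. Thus every finite truncation of the conditional law of $Z$ is supported on at most $k$ points. Any $k+1$ distinct sequences have distinct truncations at some finite length, so the law itself is supported on at most $k$ points.

Consequently Phase 1 submits at most $k$ queries, all determined by the record. Since $Z\in A$ almost surely, one of them is $\phi_t(Y,R_1,\dots,R_{t-1})$. Given $\Theta$, $G$, $U$ and the past, its response has the same law as in a run of $\phi$. By induction on $t$, the real responses obtained in Phase 1 have the joint law assumed at the start of the proof. The learner outputs $H$.
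\end{proof}

Reading a bit does not change the record. So the left side of Eq.~\eqref{eq:posterior} changes only in recombination steps. By L\'evy's upward theorem, its value at the end of a round is the almost sure limit of its values during the round. To maintain an equality or a weak inequality for it, we therefore need only check the recombination steps.

All our recombination rules are built from one move. Let $u\in\R^A$ be nonzero with entries summing to zero, and let $s^+,s^->0$ satisfy $w+s^+u\ge0$ and $w-s^-u\ge0$. The \emph{step along $u$} goes to $w+s^+u$ with probability $s^-/(s^++s^-)$, and to $w-s^-u$ otherwise. Its increment has mean zero and second moment $s^+s^-uu^\top$.

\subsection{Exact Privacy}
\label{sec:exactproof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, Part 1]
Take $g=1$ and a basis $v_1=1,v_2,\dots,v_k$ of $V$. If $|A|>k$, there is a nonzero $u\in\R^A$ orthogonal to $m_{v_1},\dots,m_{v_k}$. Its entries sum to zero. Step along $u$, with $s^+$ and $s^-$ as large as possible. Either outcome removes a candidate, so recombination stops. By Eq.~\eqref{eq:posterior}, $\E[v(S)\mid\calP]=\ip{w}{m_v}$ never changes for $v\in V$. It equals $\E\,v(S)$ initially, because $Y$ is independent of $S$. Conditioning on $Q$ gives Eq.~\eqref{eq:exact}.
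\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, Part 2]
Take $g=1$ and run the procedure with $L$ in place of $k$. Write $m_s(z)=\pb(S=s\mid Z=z)$. We maintain the inequalities $\ip{w}{m_s}\le1/L$. Let $T$ be the set of $s$ for which equality holds, so that $|T|\le L$.

The all-ones vector and the vectors $m_s$, $s\in T$, span a space of dimension at most $L$. This is clear if $|T|<L$. If $|T|=L$, then $\pb(S\in T\mid\calP)=1$, so $\sum_{s\in T}m_s$ is itself the all-ones vector on $A$.

Hence, if $|A|>L$, some nonzero $u$ is orthogonal to all these vectors. Step along $u$, with $s^+$ and $s^-$ as large as nonnegativity and the inequalities allow. Both are positive. Either outcome removes a candidate or enlarges $T$, and no element leaves $T$. So recombination stops, and $\pb(S=s\mid\calP)\le1/L$ throughout. Conditioning on $Q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deltaL}]
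For the first claim, apply Part 2 to $S=\lfloor X^*(1)/\delta\rfloor$, with $2L$ in place of $L$. A given estimate can succeed for at most two values of $S$.

For the second claim, cut the line at $L$ points into $L+1$ intervals that are equally likely to contain $X^*(1)$. Use Part 1 to make $Q$ independent of the interval that contains it. A successful estimate identifies this interval, unless $X^*(1)$ is within $\delta/2$ of a cut. For small $\delta$ the latter event has probability at most $1/L-1/(L+1)$.
\end{proof}

\subsection{Balanced Recombination}
\label{sec:balanced}

The next proposition hides a chosen subspace exactly, and hides everything else about as well as $k/4$ independent decoys would.

\begin{proposition}[Balanced Simulation]
\label{prop:balanced}
Fix a learning problem, $k\in\N$, and a subspace $V\subset L^2(\pi)$ of dimension $r\le k/4$. Every strategy has a simulation with overhead $k$ that satisfies Eq.~\eqref{eq:exact} and both of the following:
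\begin{align}
\E\exp\Big(\frac k4\,\E[f(S)\mid Q]\Big)&\le\big(\E\, e^{f(S)}\big)^{k/4} &&\text{for all } f \text{ with } |f|\le1,
\label{eq:mgf}\\
\Var\big(\E[f(S)\mid Q]\big)&\le\frac4k\,\inf_{v\in V}\Var\big(f(S)-v(S)\big) &&\text{for all } f\in L^2(\pi).
\label{eq:var}
\end{align}
\end{proposition}

Set $g=k-2r\ge k/2$ and $\beta=(2r+1)/(r+1)<2$, and fix a basis $v_1,\dots,v_r$ of $V$. We will keep the total weight of every group equal to $1/g$. Let $E_i$ be the space of vectors supported on $A_i$ whose entries sum to zero. Let $E=E_1\oplus\dots\oplus E_g$, and let $P_i$ be the orthogonal projection of $E$ onto $E_i$. The permitted directions form the subspace
\[
W=\{u\in E:\ \ip{u}{m_{v_1}}=\dots=\ip{u}{m_{v_r}}=0\}.
\]

\begin{lemma}[Nearly Independent Directions]
\label{lem:direction}
If $|A|>k$, there is a random unit vector $u\in W$, taking finitely many values, such that
\begin{equation}
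\E\,\ip{a}{u}^2\le\beta\sum_{i=1}^g\E\,\ip{a}{P_iu}^2\qquad\text{for all } a\in\R^A .
\label{eq:subiso}
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\dim E=|A|-g\ge2r+1$. Then $\dim W\ge N-r$ and $N/(N-r)\le\beta$. For a symmetric operator $B$ on $E$, write $B^\circ=\sum_iP_iBP_i$. It suffices to find $C\succeq0$, with trace one and range in $W$, such that $C\preceq\beta C^\circ$. We then choose $u$ among orthonormal eigenvectors of $C$, with the eigenvalues as probabilities, so that $\E\,uu^\top=C$.

Let $B$ range over the positive semidefinite operators on $E$ of trace one, and let $C$ range over those with range in $W$. By the minimax theorem,
\[
\max_C\min_B\ \tr\big(B(\beta C^\circ-C)\big)=\min_B\max_C\ \tr\big(C(\beta B^\circ-B)\big).
\]
We must show that this value is nonnegative. By continuity it is enough to find, for each positive definite $B$, a nonzero $e\in W$ with $\ip{e}{Be}\le\beta\ip{e}{B^\circ e}$.

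The operator $B^\circ$ is positive definite. Choose a basis $e_1,\dots,e_N$ of $E$ that is orthonormal for the inner product $\ip{\cdot}{B^\circ\cdot}$, and whose first $N-r$ vectors lie in $W$. Since $(B^\circ)^{-1}$ is block diagonal,
\[
\sum_{l=1}^N\ip{e_l}{Be_l}=\tr\big((B^\circ)^{-1}B\big)=\tr\big((B^\circ)^{-1}B^\circ\big)=N.
\]
All terms are nonnegative, so one of the first $N-r$ is at most $N/(N-r)\le\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
\emph{Step 1: The recombination rule.} Fix a small $\gamma>0$, to be chosen below in terms of $k$ and $r$ only. Suppose that $|A|>k$, and let the vector of Lemma~\ref{lem:direction} equal $u_l$ with probability $c_l$. Let $s_l^\pm$ be the largest $s\le\gamma$ with $w\pm su_l\ge0$; these numbers are positive. Choose $l$ with probability proportional to $c_l/(s_l^+s_l^-)$, and step along $u_l$. The two choices together form one recombination step.

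Given the record, the increment $\Delta$ of $w$ has mean zero, and its second moment is a positive multiple of $\sum_lc_lu_lu_l^\top$. So $\Delta$ also satisfies Eq.~\eqref{eq:subiso}.

Between two consecutive bits, $w$ is a bounded martingale and converges almost surely. Hence only finitely many steps have length $\gamma$. Every shorter step removes a candidate, so recombination stops almost surely and Lemma~\ref{lem:decoy} applies. Since $\Delta\in W$, every group keeps weight $1/g$, and Eq.~\eqref{eq:exact} holds.

\emph{Step 2: A supermartingale.} Fix $f$ with $|f|\le1$, and define
\[
M_i=g\,\E\big[e^{f(S)}\,\ind(G=i)\mid\calP\big]\in[e^{-1},e],\qquad \Psi=\prod_{i=1}^g\sqrt{M_i}.
\]
Consider one recombination step, and condition on the record before it. Let $a\in\R^A$ equal $g\,m_{e^f}/M_i$ on $A_i$. By Eq.~\eqref{eq:posterior}, the step multiplies $M_i$ by $1+x_i$, where $x_i=\ip{a}{P_i\Delta}$. We have
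\[
\E\,x_i=0,\qquad \E\Big(\sum_ix_i\Big)^2\le\beta\,\E\|x\|_2^2,\qquad \|x\|_2\le ge^2\|\Delta\|_1\le ge^2\sqrt{2k}\,\gamma ,
\]
where the last bound uses $|A|\le2k$. By Taylor's theorem there is a constant $C_g$ such that, for $\|x\|_2\le1/2$,
\[
\prod_{i=1}^g\sqrt{1+x_i}\le1+\frac12\sum_ix_i+\frac18\Big(\sum_ix_i\Big)^2-\frac14\|x\|_2^2+C_g\|x\|_2^3 .
\]
Choose $\gamma$ so small that always $\|x\|_2\le1/2$ and $C_g\|x\|_2\le(2-\beta)/8$. This choice does not depend on $f$. The right side then has expectation at most $1$, so the step does not increase $\Psi$ in conditional expectation.

The process $\Psi$ is bounded, does not change when a bit is read, and converges at the end of each round. By bounded convergence, its final value satisfies
\begin{equation}
\E\,\Psi\le\big(\E\,e^{f(S)}\big)^{g/2},
\label{eq:psi}
\end{equation}
the right side being its initial value.

\emph{Step 3: Conclusion.} Since $\pb(G=i\mid\calP)=1/g$, Jensen's inequality gives
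\[
\ln M_i\ge g\,\E[f(S)\,\ind(G=i)\mid\calP].
\]
Summing over $i$ yields $\Psi\ge\exp\big(\tfrac g2\,\E[f(S)\mid\calP]\big)$. We combine this with Eq.~\eqref{eq:psi} and use Jensen's inequality twice more, to pass from $\calP$ to $Q$ and to lower the exponent from $g/2$ to $k/4$. This proves Eq.~\eqref{eq:mgf}.

Let $h$ be bounded with $\E\,h(S)=0$. Apply Eq.~\eqref{eq:mgf} to $\theta h$, and compare the terms of order $\theta^2$ as $\theta\to0$. This gives $\Var(\E[h(S)\mid Q])\le(4/k)\Var(h(S))$. The inequality extends to all $h\in L^2(\pi)$, because conditional expectation is continuous on $L^2$. Taking $h=f-v$ and using Eq.~\eqref{eq:exact} proves Eq.~\eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:price}]
Suppose that $r=D(\calF,\eta)$ is finite, and fix a learning problem. There is a subspace $V$ of dimension at most $r$ with $\dist_\pi(f,V)^2\le\frac54\eta^2r$ for all $f\in\calF$. With $k=5r$, the right side of Eq.~\eqref{eq:var} is at most $\eta^2$.
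\end{proof}

\section{The Lower Bounds}
\label{sec:lower}

\subsection{Action-Information Proximity in Threshold Search}

Divide $[0,1)$ into $m$ equal half-open sub-intervals, and let $J$ be the index of the one that contains $X^*$. \citet{xu2019} showed that an accurate learner places many queries in this sub-interval on average. We need a version that holds with high probability.

\begin{lemma}[Short List]
\label{lem:list}
Fix $m\in\N$ and $c>0$, and let $n$ be large enough in terms of $c$. For every simulation of $n$-step bisection with overhead $c$, there is a set $\calL\subset\{1,\dots,m\}$, determined by $Q$, such that
\[
|\calL|\le\lfloor c\rfloor\qquad\text{and}\qquad \pb(J\notin\calL)\le m\,2^{-\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $b=n-\lceil\sqrt n\,\rceil$, and let $\calL$ be the set of sub-intervals that receive more than $b$ queries. Then $|\calL|\le cn/b<\lfloor c\rfloor+1$ for large $n$.

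The output of the simulation determines an interval of length $2^{-n}$ that contains $X^*$ almost surely. Fix a value of the simulation's seed for which this holds for almost every target, and fix $j$. When $J=j$, the response to a query outside the $j$th sub-interval is known in advance. So the whole execution is determined by the string of responses to the queries inside it.

These strings form a prefix-free set, so at most $2^b$ of them have length at most $b$. Each arises from a set of targets of measure at most $2^{-n}$. Therefore $\pb(J=j,\ j\notin\calL)\le2^{b-n}$. Summing over $j$ proves the lemma.
\end{proof}

Below, $\mu_j=\pb(J=j\mid Q)$ denotes the adversary's posterior.

\begin{proof}[Proof of Theorem~\ref{thm:exact}, Part 3]
Let $1,v_1,\dots,v_{k-1}$ be a basis of $V$ with $\int v_i\,d\pi=0$. By linear independence there are bounded functions $u_1,\dots,u_{k-1}$ with $\int u_j\,d\pi=0$ and $\int v_iu_j\,d\pi=\ind(i=j)$. Put $u_k=-\sum_{j<k}u_j$.

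Draw $S$ from $\pi$. Then draw $J$ with $\pb(J=j\mid S)=1/k+\tau u_j(S)$, for a small $\tau>0$. Finally draw $X^*$ uniformly from the $J$th of $k$ sub-intervals. Both $J$ and $X^*$ are uniform, and $Q$ is independent of $S$ given $J$. Since $\E[v_i(S)\mid J=j]=k\tau\int v_iu_j\,d\pi$, we obtain
\[
\E[v_i(S)\mid Q]=k\tau(\mu_i-\mu_k),\qquad i=1,\dots,k-1 .
\]
So Eq.~\eqref{eq:exact} forces $\mu$ to be uniform. A list of at most $k-1$ indices then contains $J$ with probability at most $1-1/k$. For $c<k$ and large $n$, this contradicts Lemma~\ref{lem:list}.
\end{proof}

\subsection{From Widths to Hard Secrets}

We use the following theorem of \citet{ss2012}, in the form given in Theorem 1.1 of \citet{mss2017}. The \emph{stable rank} of a nonzero matrix $B$ is $\|B\|_F^2/\|B\|^2$, the squared ratio of its Frobenius and operator norms.

\begin{lemma}[Restricted Invertibility]
\label{lem:ri}
Let $B$ have $N$ columns and stable rank $R$, and let $m\le R$ be a positive integer. Then $B$ has a submatrix $B'$, consisting of $m$ of its columns, such that
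\[
\|B'z\|_2^2\ge\big(1-\sqrt{m/R}\,\big)^2\,\frac{\|B\|_F^2}{N}\,\|z\|_2^2\qquad\text{for all } z\in\R^m .
\]
\end{lemma}

\begin{lemma}[Hard Secrets]
\label{lem:hard}
Suppose that $d_{16k}(\calF)>\rho>0$. There are $f_1,\dots,f_M\in\calF$, a probability vector $p$, and points $x_1,\dots,x_{2k}\in\calS$ such that
\begin{equation}
\sum_{j=1}^Mp_j\Big(\sum_{i=1}^{2k}z_if_j(x_i)\Big)^2\ge\frac{\rho^2}{8}\,\|z\|_2^2\qquad\text{for all } z\in\R^{2k}.
\label{eq:hard}
\end{equation}
\end{lemma}

\begin{proof}
Choose $\pi$ such that every subspace of $L^2(\pi)$ of dimension at most $16k$ is at distance more than $\rho$ from some $f\in\calF$. Let $\mathcal C$ be the set of operators $C$ on $L^2(\pi)$ with $0\preceq C\preceq I$ and $\tr C\le8k$. This set is convex, and compact in the weak operator topology.

For $C\in\mathcal C$, the eigenvectors with eigenvalue above $1/2$ span a space $V$ of dimension at most $16k$, and $\ip{f}{(I-C)f}\ge\frac12\dist_\pi(f,V)^2$. So the open sets
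\[
\{C:\ \ip{f}{(I-C)f}>\rho^2/2\},\qquad f\in\calF,
\]
cover $\mathcal C$. Let $f_1,\dots,f_M$ give a finite subcover. By the minimax theorem there is a probability vector $p$ with $\sum_jp_j\ip{f_j}{(I-C)f_j}>\rho^2/2$ for all $C\in\mathcal C$. We apply this to orthogonal projections of rank at most $8k$. By Eq.~\eqref{eq:tail},
\begin{equation}
\sum_{j>8k}\lambda_j\big(\Gamma^{1/2}\Sigma_\pi\Gamma^{1/2}\big)>\rho^2/2 .
\label{eq:bigtail}
\end{equation}

By the law of large numbers and the continuity of eigenvalues, Eq.~\eqref{eq:bigtail} remains true when $\pi$ is replaced by the empirical distribution of suitable points $y_1,\dots,y_N$. Let $B$ be the $M\times N$ matrix with entries $\sqrt{p_j}\,f_j(y_i)$. The eigenvalues $\lambda_j$ in Eq.~\eqref{eq:bigtail} are then those of $BB^\top/N$, and $\lambda_{8k}>0$.

Let $T$ be the contraction, diagonal in an eigenbasis of $BB^\top$, for which $TBB^\top T/N$ has eigenvalues $\min\{\lambda_j,\lambda_{8k}\}$. Then $TB$ has stable rank at least $8k$, and $\|TB\|_F^2/N>\rho^2/2$. Lemma~\ref{lem:ri} with $m=2k$ gives a submatrix $B'$ of $B$ with
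\[
\|B'z\|_2^2\ge\|TB'z\|_2^2\ge\frac14\cdot\frac{\rho^2}{2}\,\|z\|_2^2 .
\]
We take $x_1,\dots,x_{2k}$ to be the points that index its columns.
\end{proof}

\subsection{Completing the Proof of the Lower Bound}

Let $k<D(\calF,\eta)/16$ be a positive integer. By the definition of $D$, we can choose $\rho$ with $4\eta\sqrt k<\rho<d_{16k}(\calF)$. Take the points of Lemma~\ref{lem:hard}, and consider threshold search with $m=2k$ sub-intervals and secret $S=x_J$. Fix a simulation of $n$-step bisection with overhead $k$, and let $\calL$ be the list of Lemma~\ref{lem:list}. Put
\[
\xi_j=\E[f_j(S)\mid Q]-\E f_j(S)=\sum_{i=1}^{2k}\Big(\mu_i-\frac1{2k}\Big)f_j(x_i).
\]
The Cauchy--Schwarz inequality gives $\|\mu\|_2^2\ge\mu(\calL)^2/k$. So Eq.~\eqref{eq:hard} yields
\begin{equation}
\sum_jp_j\xi_j^2\ \ge\ \frac{\rho^2}8\Big(\|\mu\|_2^2-\frac1{2k}\Big)\ \ge\ \frac{\rho^2}{16k}\big(2\mu(\calL)^2-1\big).
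\label{eq:final}
\end{equation}
By Lemma~\ref{lem:list}, $\E[1-\mu(\calL)]\le2k\,2^{-\sqrt n}$. Also $\rho^2/(16k)>\eta^2$. Hence, for large $n$, every simulation with overhead $k$ has $\E\,\xi_j^2>\eta^2$ for some $j$, and is not $(\calF,\eta)$-private. This completes the proof of Theorem~\ref{thm:price}. \qed

\section{Generalizations}

\subsection{An Adversary Who Chooses Her Goal Afterwards}

In Definition~\ref{def:private}, the statistic is fixed before the queries are seen. Suppose instead that the adversary looks at $Q$ and then picks one of $M$ actions, with payoffs $f_1(S),\dots,f_M(S)$. Eavesdropping raises her expected payoff by at most
\begin{equation}
\E\,\max_{j\le M}\ \big|\E[f_j(S)\mid Q]-\E f_j(S)\big| .
\label{eq:strong}
\end{equation}
For $\calF=\{f_1,\dots,f_M\}$, define $\Price^*(\calF,\eta)$ like $\Price(\calF,\eta)$, but with the requirement that the quantity in Eq.~\eqref{eq:strong} be at most $\eta$. The same widths govern this price, up to a logarithmic change in $\eta$.

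\begin{theorem}[Goals Chosen Afterwards]
\label{thm:strong}
For every family $\calF$ of $M$ statistics and every $\eta>0$,
\[
\frac1{16}\,D(\calF,\eta)\ \le\ \Price^*(\calF,\eta)\ \le\ 12\,D\Big(\calF,\frac{\eta}{30\ln(2M)}\Big).
\]
\end{theorem}

To use Eq.~\eqref{eq:mgf}, we need approximations whose errors are bounded pointwise as well as in mean square. The next lemma provides them. Its proof is in Appendix~\ref{app:uniform}.

\begin{lemma}[Simultaneous Approximation]
\label{lem:uniform}
Let $\calF=\{f_1,\dots,f_M\}$ and $r\in\N$ satisfy $d_r(\calF)\le\sqrt r$. For every $\pi$ there are functions $v_1,\dots,v_M$, spanning a space of dimension at most $3r$, such that for all $j$,
\[
\|f_j-v_j\|_{L^2(\pi)}\le11\sqrt r\qquad\text{and}\qquad \sup_x|f_j(x)-v_j(x)|\le40r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The lower bound follows from Eq.~\eqref{eq:final}, because $\max_j\xi_j^2\ge\sum_jp_j\xi_j^2$ and $\mu(\calL)\to1$ in probability.

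For the upper bound, rescale $\calF$ and $\eta$ together so that $\eta=30\ln(2M)$. Let $r=D(\calF,1)$. Apply Proposition~\ref{prop:balanced} with $k=12r$ and the space of Lemma~\ref{lem:uniform}. Let $h_j$ be $f_j-v_j$ minus its mean, so that $|h_j|\le80r$ and $\E\,h_j(S)^2\le121r$. By Eq.~\eqref{eq:exact},
\[
\xi_j:=\E[f_j(S)\mid Q]-\E f_j(S)=\E[h_j(S)\mid Q].
\]
Put $\theta=1/(80r)$. Eq.~\eqref{eq:mgf}, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
\[
\E\exp(\pm3r\theta\xi_j)\le\exp(3r\cdot121r\theta^2).
\]
Summing these $2M$ bounds and applying Jensen's inequality, we obtain
\[
\E\max_j|\xi_j|\le\frac{\ln(2M)}{3r\theta}+121r\theta=\frac{80}3\ln(2M)+\frac{121}{80}\le30\ln(2M). \qedhere
\]
\end{proof}

Some dependence on $M$ is necessary. Let $\calF$ consist of all $\pm1$-valued functions on $2k$ points. Then $D(\calF,1/2)\le4$. But with $S=J$, the quantity in Eq.~\eqref{eq:strong} is $\E\sum_i|\mu_i-1/(2k)|$, and Lemma~\ref{lem:list} shows that overhead $k$ leaves it at least $1-o(1)$.

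\subsection{Privacy Without a Prior on the Secret}

Suppose that the state has law $\pi_a$, where $a$ is a private parameter with no prior of its own. Assume that each $\pi_a$ has a density $\ell_a\in L^2(\pi)$ with respect to a reference law $\pi$. We build the simulation for the prior $\pi$, with $S=\Theta$. It reproduces the conditional law of the run for $\pi$-almost every state, so it is also a simulation under every $\pi_a$. Let $P_a$ and $P_\pi$ be the laws of $Q$ under $\pi_a$ and $\pi$.

\begin{corollary}
\label{cor:frequentist}
\leavevmode
\begin{enumerate}
\item If $a$ takes $k$ values, every strategy has a simulation with overhead $k$ for which $P_a$ does not depend on $a$.
\item In general, the simulation of Proposition~\ref{prop:balanced} satisfies, for every $a$,
\[
\chi^2(P_a\,\|\,P_\pi)\le\frac4k\,\inf_{v\in V}\Var_\pi(\ell_a-v).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
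The density of $P_a$ with respect to $P_\pi$ is $\E_\pi[\ell_a(\Theta)\mid Q]$. So the second claim is Eq.~\eqref{eq:var}. For the first, let $\pi$ be the average of the $\pi_a$, and apply Theorem~\ref{thm:exact} to the span of the $\ell_a$, which contains the constants.
\end{proof}

For example, let $\pi_a=\mathcal N(a,\sigma^2)$ with $|a|\le1$, and let $\pi=\pi_0$. The $j$th Hermite component of $\ell_a$ has squared norm $(a/\sigma)^{2j}/j!$. Let $V$ be spanned by the Hermite polynomials of degrees $1$ to $r$, with $r\ge2e/\sigma^2$. Then the infimum in Corollary~\ref{cor:frequentist} is at most $2^{-r}$. So, for $\eta\le1/2$, overhead $O(\sigma^{-2}+\log(1/\eta))$ brings all the laws $P_a$ within total variation distance $\eta$ of one another. This is $(0,\eta)$-differential privacy with respect to $a$. It holds for every strategy, however accurately that strategy estimates $\Theta$.

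\section{Concluding Remarks}

The factor $L$ that \citet{xu2019} found in threshold search is the most that his discrete privacy criterion can cost in any Bayesian learning problem. More generally, the worst-case cost of privacy is determined by the statistics to be hidden: by their linear dimension for exact privacy, and by their Kolmogorov widths for approximate privacy. Three questions remain open.

First, the lower bound in Theorem~\ref{thm:price} chooses the law of the secret, whereas the one in Theorem~\ref{thm:exact} holds for every law. We do not know whether Eq.~\eqref{eq:var} is optimal, up to constants, for each fixed $\pi$.

Second, we have not characterized the cost in an individual problem. That would require a measure of how many decoys a single query can serve.

Third, our simulations need posterior means and predictive probabilities along the candidate runs. Given these, and finitely many possible responses, Theorem~\ref{thm:exact} needs only the solution of small linear systems. It would be useful to know what can be achieved by a learner who can only sample from the prior.

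\appendix

\section{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

Write $a(x)=(f_1(x),\dots,f_M(x))^\top$. Let $\mathcal K$ be the closure of the set of matrices $\Sigma_\nu$, as $\nu$ ranges over the probability measures on $\calS$. It is convex and compact. Call a pair $(\Sigma,\Gamma)$ \emph{admissible} if $\Sigma\in\Sigma_\pi+\mathcal K$ and $\Gamma$ is diagonal and nonnegative with trace one.

For an admissible pair we have $\Sigma/2\in\mathcal K$. By Eq.~\eqref{eq:tail} and continuity, the eigenvalues of $\Sigma\Gamma$ satisfy $\sum_{i>r}\lambda_i\le2d_r(\calF)^2\le2r$. Consequently,
\begin{equation}
\sum_i\frac{\lambda_i}{1+\lambda_i}\le3r\qquad\text{and}\qquad \#\{i:\lambda_i>1\}\le3r .
\label{eq:effdim}
\end{equation}
Fix an admissible pair that maximizes $\det(I+\Sigma\Gamma)$. Put
\[
T=(I+\Sigma\Gamma)^{-1},\qquad C=\Sigma^{1/2}\Gamma^{1/2},\qquad K=CC^\top .
\]
With $e_j$ the $j$th standard basis vector, define
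\begin{align*}
\alpha_j&=e_j^\top T\Sigma e_j=\big\|(I+K)^{-1/2}\Sigma^{1/2}e_j\big\|_2^2,\\
\omega(x)&=a(x)^\top\Gamma Ta(x)=\big\|(I+C^\top C)^{-1/2}\Gamma^{1/2}a(x)\big\|_2^2,\\
\zeta_j(x)&=e_j^\top Ta(x).
\end{align*}

\emph{Step 1: Consequences of maximality.} Fix $j$ and $x$, and write $a=a(x)$ and $s=1/(3r)$. Let $\Sigma'=\Sigma+saa^\top$ and $\Gamma'=\Gamma+se_je_j^\top$. The pair
\[
\Sigma''=\Sigma_\pi+\frac{\Sigma'-\Sigma_\pi}{1+s},\qquad \Gamma''=\frac{\Gamma'}{1+s}
\]
is admissible, and $\Sigma'\preceq(1+s)\Sigma''$. Let $\lambda_i''$ be the eigenvalues of $\Sigma''\Gamma''$. Then
\begin{align}
\det(I+\Sigma'\Gamma')&\le\prod_i\big(1+(1+s)^2\lambda_i''\big)\nonumber\\
&\le\det(I+\Sigma''\Gamma'')\,\exp\Big((2s+s^2)\sum_i\frac{\lambda_i''}{1+\lambda_i''}\Big)\nonumber\\
&\le e^{7/3}\det(I+\Sigma\Gamma),
\label{eq:detratio}
\end{align}
where the last step uses maximality and Eq.~\eqref{eq:effdim}. On the other hand,
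\[
\det(I+\Sigma\Gamma)=\det\begin{pmatrix}I&-\Sigma\\ \Gamma&I\end{pmatrix},\qquad
\begin{pmatrix}I&-\Sigma\\ \Gamma&I\end{pmatrix}^{-1}=\begin{pmatrix}T&T\Sigma\\ -\Gamma T&T^\top\end{pmatrix}.
\]
Passing to $(\Sigma',\Gamma')$ is a rank-two change of this block matrix. The matrix determinant lemma gives
\[
\frac{\det(I+\Sigma'\Gamma')}{\det(I+\Sigma\Gamma)}=(1+s\alpha_j)\big(1+s\,\omega(x)\big)+s^2\zeta_j(x)^2 .
\]
Since $e^{7/3}<11$, comparison with Eq.~\eqref{eq:detratio} shows that, for all $j$ and $x$,
\begin{equation}
\alpha_j\le30r,\qquad \omega(x)\le30r,\qquad |\zeta_j(x)|\le10r .
\label{eq:three}
\end{equation}

\emph{Step 2: The approximation.} The identity $I=T+T\Sigma\Gamma$ gives $f_j(x)=\zeta_j(x)+\ip{y_j}{\psi(x)}$, where
\begin{align*}
y_j&=(I+K)^{-1/2}\Sigma^{1/2}e_j,\\
\psi(x)&=(I+K)^{-1/2}\Sigma^{1/2}\Gamma a(x)=C(I+C^\top C)^{-1/2}\Gamma^{1/2}a(x).
\end{align*}
Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $1$. The matrices $K$ and $\Sigma\Gamma$ have the same eigenvalues, so $\Pi$ has rank at most $3r$ by Eq.~\eqref{eq:effdim}. Define
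\[
v_j(x)=\ip{y_j}{\Pi\psi(x)},\qquad t_j(x)=\ip{y_j}{(I-\Pi)\psi(x)} .
\]
The $v_j$ span a space of dimension at most $3r$, and $f_j-v_j=\zeta_j+t_j$.

Since $\|(I-\Pi)C\|\le1$, we have $|t_j(x)|\le\sqrt{\alpha_j\,\omega(x)}\le30r$. Together with Eq.~\eqref{eq:three}, this gives $|f_j-v_j|\le40r$.

For the mean square bound we use $\Sigma_\pi\preceq\Sigma$. First,
\[
\int\zeta_j^2\,d\pi\le e_j^\top T\Sigma T^\top e_j=y_j^\top(I+K)^{-1}y_j\le\alpha_j .
\]
Second, $\int\psi\psi^\top d\pi\preceq K^2(I+K)^{-1}$, and this matrix has norm at most $1$ on the range of $I-\Pi$. So $\int t_j^2\,d\pi\le\alpha_j$ as well. Therefore $\|f_j-v_j\|_{L^2(\pi)}\le2\sqrt{30r}\le11\sqrt r$. \qed

\end{document}
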